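# Limits of the low-rank bias in deep ReLU networks: any spectrum can be optimal in the first saddle escape

Claude

*Autonomous unpublished manuscript*

## Abstract

Bantzis, Simon and Jacot proved that the fastest direction along which a deep ReLU network can leave the origin is approximately rank one in all layers beyond a data-dependent index. We show that no data-independent version of this statement holds. For every depth $L\ge3$ and every prescribed list of singular values, there is a dataset on which each of $W_1,\dots,W_{L-2}$ has that spectrum, up to scale and an arbitrarily small error, in every optimal escape direction of a sufficiently wide network. The last two layers cannot be included. We also determine how many layers can be far from rank one. Let $\kappa$ be the ratio of $\|X\|_F\|G\|_F$ to the optimal escape speed. For any fixed $\delta\in(0,1)$, the worst-case number of layers with at least a fraction $\delta$ of their squared norm outside the top singular direction is $\Theta(\log\kappa)$.

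## 1 Introduction

Small initialization is a standard explanation for low-rank weights in trained networks. For linear networks the mechanism is well understood: gradient flow lingers near the origin, and on generic data it leaves along a direction in which every layer has rank one (Saxe et al., 2014; Jacot et al., 2021). One may hope that ReLU networks do the same apart from a few exceptional layers. We ask how different these layers can be, and how many there can be.

### 1.1 Low-rank bias at the first saddle

Kumar and Haupt (2025) observed rank-one hidden weights early in the training of deep homogeneous networks, and gave conditions for such weights to be critical points of the limiting problem.

Bantzis, Simon and Jacot (2025), henceforth BSJ, studied the global optimum of this problem. Their Theorem 3.1 bounds the fraction of $\|W_\ell\|_F^2$ outside the top singular direction by $8c/(\sqrt\ell-c)$ for $\ell>c^2$, where $c=\kappa\sqrt{2\log\kappa}$. In the other direction, their Example 1 is a depth-three problem on which a network with a rank-two first layer beats every rank-one network. That example is the closest earlier result to ours. It is compatible with a bias that sets in after a fixed number of layers on every dataset.

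### 1.2 Depth under a norm constraint

High-rank layers are expensive in Frobenius norm, so an optimal network tends to finish its high-dimensional computation early and pass on a scalar. To keep the rank high, a dataset must prevent this at every width.

Depth separations in terms of size (Telgarsky, 2016; Safran, 2026) do not directly provide such a dataset. The norm separations of Ongie et al. (2020), Parkinson et al. (2024) and Maiale (2026) compare one hidden layer with two. For univariate inputs, Nakhleh and Nowak (2026) show that depth enlarges the path-norm ball by at most a constant factor.

Even a separation at every depth would not determine the spectrum. Spending half of a layer's squared norm on a single direction costs only a factor $\sqrt2$ in speed, so the optimal speed has to be located to within a factor $1+o(1)$.

### 1.3 Contributions

Theorem 3.1 shows that any spectrum can be forced on all but the last two layers of every optimal escape direction. Theorem 3.2 forces it on $\Omega(\log\kappa)$ layers, which is the largest possible order.

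The construction combines two datasets. The first can be fitted only by a network that retains all $n$ of its coordinates. The second scatters copies of the first at locations that take $m$ layers to decode. The network must therefore carry $n$ coordinates through these layers, and a determinant inequality identifies the cheapest way to do so.

Several ingredients are borrowed:

- Folding many regions onto one follows Montúfar et al. (2014) and Telgarsky (2016).
- Our multiscale measure of non-flatness is modelled on the $\beta$-numbers of Jones (1990).
- Choosing coordinates by an extremal determinant problem follows Lewis (1979).
- The peeling argument in Appendix A.3 is familiar from tabulation hashing (Pătraşcu and Thorup, 2012).

## 2 Escape Directions and their Spectra

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, padded with zeros. Networks have no biases and a scalar output:
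$$z_0^\sigma(x)=x,\qquad z_\ell=W_\ell z_{\ell-1}^\sigma,\qquad z_\ell^\sigma=\sigma(z_\ell),\qquad f_\theta=z_L ,$$
where $\sigma$ is the ReLU.

A dataset consists of inputs $X=(X_1,\dots,X_N)$ and the gradient $G\in\mathbb R^N$ of the cost at zero output. For the square and logistic losses, $-G$ is proportional to the label vector. The **speed** of $\theta$ is
$$s(\theta)=-\sum_i G_if_\theta(X_i).$$
An **optimal escape direction** maximizes $s$ subject to $\sum_\ell\|W_\ell\|_F^2=L$. The maximum is denoted $s^*$ or $s^*(L)$, and $\kappa=\|X\|_F\|G\|_F/s^*$. If $s^*>0$, homogeneity and the AM–GM inequality give $\|W_\ell\|_F=1$ for all $\ell$ at an optimum. We call networks with this property **normalized**.

The **spectrum** of $W$ is the probability vector $\mu_i(W)=s_i(W)^2/\|W\|_F^2$. Throughout, we fix a target spectrum $\lambda_1\ge\dots\ge\lambda_n>0$ with sum one and $n\ge2$. The deviation of the first $k$ layers from it is
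$$\mathcal D_k(\theta)=\sum_{\ell=1}^k\sum_{i=1}^n\lambda_i\log\frac{\lambda_i}{\mu_i(W_\ell)}\in[0,\infty].$$
Pinsker's inequality gives $\sum_{\ell\le k}\|\mu(W_\ell)-\lambda\|_1^2\le2\mathcal D_k(\theta)$.

Two known facts limit what any example can achieve.

**Pruning** (BSJ, proof of Proposition 3.2). A normalized network of depth $L\ge2$ can be replaced, at any depth $L'\ge L$, by one that is at least as fast and has rank-one matrices from layer $L-1$ on. Indeed, its output is a combination of last-hidden-layer neurons with unit incoming weights, with coefficients of $\ell_1$ norm at most one. Keep the best neuron, copy it through the added layers, and choose the output sign.

**A logarithmic budget.** Since $s^*\le\|X\|_F\|G\|_F\prod_\ell\|W_\ell\|$, every optimal escape direction satisfies
$$\sum_\ell\log\frac1{\mu_1(W_\ell)}\le2\log\kappa. \tag{1}$$
Arguments of this kind appear in Golowich et al. (2018), Timor et al. (2023) and BSJ's Proposition 3.4.

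## 3 Every Spectrum Occurs at an Optimal Escape Direction

Below, "wide" means that all hidden widths exceed a threshold that depends on the dataset but not on $L$. There is no upper bound on the widths.

**Theorem 3.1.** *Let $k\ge1$ and $\varepsilon\in(0,1)$.*

*(a) There is a dataset with $G\in\{\pm1\}^N$ such that, for wide networks of depth $L=k+2$, we have $s^*>0$ and every normalized $\theta$ satisfies*
$$\frac{s(\theta)}{s^*}\le e^{-\mathcal D_k(\theta)/2}+\varepsilon. \tag{2}$$
*In particular, every optimal escape direction satisfies*
$$\sum_{\ell=1}^k\|\mu(W_\ell)-\lambda\|_1^2\le4\log\frac1{1-\varepsilon}.$$

*(b) There is also a single such dataset for which these conclusions hold at all sufficiently large depths $L$.*

For example, at depth 100 one can force each of the first 98 matrices to have a thousand almost equal singular values that carry almost all of its norm. If even one of these matrices has rank below a thousand, the speed is at most $\varepsilon s^*$. By pruning, $k=L-2$ is the largest possible value.

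### 3.1 The Number of High-Rank Layers

By (1), these examples need $\log\kappa=\Omega(k)$. This order is attained if we control the spectra on average.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\lambda,\varepsilon)$ with the following property. For every $k\ge C$ there is a dataset with $G\in\{\pm1\}^N$ and input dimension at most $C$ such that, for wide networks of any depth $L\ge(1+\varepsilon)k$,*
$$\log\kappa\le Ck,\qquad\text{and}\qquad\mathcal D_k(\theta^*)\le\varepsilon k\ \text{ for every optimal escape direction }\theta^*.$$

**Corollary 3.3.** *Fix $\delta\in(0,1)$. Over all datasets and architectures with $\kappa\le\kappa_0$, the largest number of layers of an optimal escape direction with $1-\mu_1(W_\ell)\ge\delta$ is $\Theta_\delta(\log\kappa_0)$ as $\kappa_0\to\infty$.*

*Proof.* The upper bound is (1). For the lower bound, apply Theorem 3.2 with $\lambda$ uniform, $1/n\le(1-\delta)/2$, $\varepsilon=(1-\delta)^2/4$ and $k=\lfloor C^{-1}\log\kappa_0\rfloor$. At least $k/2$ layers contribute at most $2\varepsilon$ each to $\mathcal D_k$. By Pinsker's inequality, they satisfy $\mu_1\le1/n+\sqrt\varepsilon\le1-\delta$. ∎

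### 3.2 Sketch of proof

We state three intermediate results, all proved in Appendix A.

**A test that needs every coordinate.** Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $c_n=\mathbb E\,\sigma(u\cdot e_1)$, and let $0<h\le c_n/8$. By the law of large numbers, there are unit vectors $u_1,\dots,u_M$ whose empirical measure is within $h^2$ of the uniform measure in Wasserstein-1 distance. Symmetrizing the list under signed coordinate permutations preserves this bound and gives $\frac1M\sum_i u_iu_i^\top=I/n$. Define
$$\nu(g)=\frac1{hM}\sum_{i=1}^M\big[g((1+h)u_i)-2g(u_i)+g((1-h)u_i)\big].$$
This measures the kink of $g$ along the sphere.

A **tail of length $j\ge2$** is a scalar function
$$F(z)=A_j\sigma\big(\cdots\sigma(A_1\sigma(z+b_0)+b_1)\cdots+b_{j-1}\big),\qquad\|A_i\|_F=1,$$
with arbitrary dimensions and biases. Tails are 1-Lipschitz. They describe what the last layers of a network compute near a given point.

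**Proposition 3.4.** *(i) Let $F$ be 1-Lipschitz, let $J\ne0$ have $n$ columns, and put $\alpha=s_n(J)/\|J\|$. With $C_n$ depending only on $n$,*
$$|\nu(F\circ J)|\le C_n\|J\|\big(\alpha\log(2/\alpha)+\sqrt h\big).$$
*(ii) There are a tail $F_0$ of length two and a matrix $J_0$ with orthonormal columns such that $\nu(F_0\circ J_0)\ge\omega_0:=\sqrt n\,c_n/2$.*

**A determinant inequality that is nearly attained.** Let $r_i(J)$ be the distance from the $i$-th column of $J$ to the span of the earlier columns, and put
$$\Delta(J)=\prod_{i=1}^nr_i(J)^{\lambda_i}.$$
Let $\mathcal T$ be either the class of tails of length two or the class of all tails.

**Proposition 3.5.** *There is $C_\lambda$, independent of $h$, such that for each $h$ some $\omega\in[\omega_0,C_\lambda]$ satisfies*
$$\nu(F\circ J)\le\omega\,\Delta(J)+C_\lambda\sqrt h\,\|J\|\qquad\text{for all }F\in\mathcal T\text{ and all }J. \tag{3}$$
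*Moreover, for every $\eta>0$ there are $F_*\in\mathcal T$ and $J_*$ with $\Delta(J_*)=1$, $\|J_*\|\le C_\lambda$ and $\nu(F_*\circ J_*)\ge(1-\eta)\omega$.*

We never need to compute $\omega$. A triangular change of the data will turn the near-maximizer $J_*$ into a product of layers with spectrum $\lambda$.

**Cells on which early layers are almost affine.** Write points of $\mathbb R^d\times\mathbb R^n$ as $p=(t,x)$, and let $B$ be the open unit ball. Let $\mathcal P_0$ be the affine functions with gradient norm at most one, and let
$$\mathcal P_{j+1}=\Big\{\text{finite sums }\textstyle\sum_i a_i\sigma(g_i):\ g_i\in\mathcal P_j,\ \sum_i|a_i|\le1\Big\}.$$
These are path-norm balls, which contain the Frobenius-norm balls (Neyshabur et al., 2015). For a continuous piecewise affine $g$ and an open ball $E$, define the seminorm
$$\beta_E(g)=\operatorname*{ess\,sup}_{p,p'\in E}|\nabla g(p)-\nabla g(p')|.$$

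**Proposition 3.6.** *Fix $n$, let $d$ be large, and put $K=2^d$. There are a number $P\ge d$, with $P=K^{o(1)}$ as $d\to\infty$, and $K$ disjoint balls $B_a=p_a+K^{-1}B\subset B$ with the following properties.*

*(i) There are $U,V,b$ with $\|U\|_F,\|V\|_F\le P$ such that $U\sigma(Vt+b)=p_a$ whenever $(t,x)\in B_a$.*

*(ii) For a word $v=(a_1,\dots,a_m)$ put $c_v=\sum_{i\le m}K^{1-i}p_{a_i}$ and $E_v=c_v+K^{-m}B$. For all $m,j\ge0$ and $g\in\mathcal P_j$,*
$$\operatorname*{avg}_{|v|=m}\beta_{E_v}(g)\le2(5P)^mK^{j-1-m}.$$

By (i), $m$ hidden layers suffice to translate all $K^m$ cells to the origin. By (ii), for large $d$, no neuron in those $m$ layers can have a substantial kink in many cells. The test must therefore be handled by the later layers.

## 4 A dataset that postpones the high-dimensional computation

Choose $d,h$ as above, an integer $m\ge0$, a number $\gamma\in(0,1)$, a tail $F_*$ of length $j_*$, and a matrix $J_*$ with $\Delta(J_*)=1$ and $\nu(F_*\circ J_*)>0$. Write $J_*=OR$, where $O$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Set
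$$\Sigma=\operatorname{diag}(\sqrt{\lambda_i}),\qquad T=\Sigma^{-(m+1)}R,\qquad\tau=2\|T\|,$$
$$L_*=m+1+j_*,\qquad\Theta=3P^2/\gamma,\qquad\Lambda=4\Theta^{m+1}\gamma^{-L_*}.$$
We place a copy of the test in each cell $E_v$ with $|v|=m$, and then rescale the coordinates, using
$$\pi_v(y)=c_v+\frac{(0,Ty)}{\tau K^m},\qquad\iota(t,x)=(\Theta^{m+1}t,\ x,\ \Lambda).$$
Note that $\pi_v(y)\in E_v$ for $|y|\le3/2$. Magnifying $t$ makes decoding cheap, and the last coordinate supplies biases.

For each $v$ and each $i\le M$, the dataset contains the four inputs $\iota(\pi_v(y))$ with
$$y=(1+h)u_i,\quad u_i,\quad u_i,\quad(1-h)u_i,$$
and with $G=-1,+1,+1,-1$ respectively. Thus $N=4MK^m$ and $s(\theta)=(hM/\tau)\,\hat s(\theta)$, where
$$\hat s(\theta)=\tau K^m\operatorname*{avg}_v\ \nu(f_\theta\circ\iota\circ\pi_v).$$

**Proposition 4.1.** *(i) Let $1\le k\le m+1$. Let $\theta$ be normalized, with any widths, and suppose that its layers after the $k$-th form a tail in $\mathcal T$. Then*
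$$\hat s(\theta)\le\omega\,\Delta(\Sigma)^{k-m-1}e^{-\mathcal D_k(\theta)/2}+C_\lambda\tau\sqrt h+\frac{16\tau}{h}\Theta^{m+1}(5P)^mK^{k-2-m}. \tag{4}$$
*(ii) For wide networks of any depth $L\ge L_*$, the maximum $\hat s^*$ of $\hat s$ satisfies*
$$\hat s^*\ge e^{-2\gamma^2L_*}\nu(F_*\circ J_*),\qquad\kappa\le\frac{8\Lambda\tau K^m}{h\,\hat s^*}. \tag{5}$$

Theorem 3.1 follows by taking $m=k-1$ and $d\to\infty$. Theorem 3.2 follows by fixing a large $d$ and taking $m$ slightly larger than $k$.

## 5 Discussion: what can be improved

**(1) The dependence on the data is necessary.** Any bound $1-\mu_1(W_\ell)\le\phi(\ell)$ valid for all datasets and depths must have $\phi(\ell)\ge1$ for every $\ell$. By Corollary 3.3, a bound in terms of $\kappa$ cannot stay below a fixed $\delta<1$ until $\ell=\Omega(\log\kappa)$.

**(2) The speed can plateau arbitrarily late.** BSJ's second conjecture concerns a depth $L_0$ after which $s^*(L)$ is constant. Pruning turns a network of depth $k+1$ into a deeper one with $\mathcal D_k=\infty$. On the datasets of Theorem 3.2, any such $L_0$ therefore exceeds $k+1=\Omega(\log\kappa)$.

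**(3) The examples are stable.** Normalized networks are 1-Lipschitz and vanish at zero, so speeds depend continuously on $(X,G)$, uniformly over architectures. Hence (2), with $2\varepsilon$ in place of $\varepsilon$, holds on an open set of datasets.

**(4) Scope.** The datasets are worst-case constructions with many points and widely separated scales, and the width threshold is large. The results concern weight matrices. They give no lower bound for the two activation ratios that BSJ also control, and they do not assert that gradient flow typically finds the optimum. The constants in Corollary 3.3 are not matched.

## A Proofs of Theorems

### A.1 The Sphere Test (Proposition 3.4)

**(i)** Constants in this proof depend only on $n$. By rescaling, mollifying and subtracting a constant, we may assume that $\|J\|=1$, that $F$ is smooth and that $F(0)=0$. Put $g=F\circ J$ and choose a unit vector $e$ with $|Je|=\alpha$. Then $|\nabla g|\le1$ and $|e\cdot\nabla g|\le\alpha$.

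Let $\bar g(\rho)=\mathbb E\,g(\rho u)$. The Wasserstein bound shows that $\nu(g)$ is within $4h$ of
$$\frac{\bar g(1+h)-2\bar g(1)+\bar g(1-h)}h=\frac1h\int_1^{1+h}\big(\bar g'(\rho)-\bar g'(\rho-h)\big)\,d\rho. \tag{6}$$

We split the radial direction into a multiple of $e$, a tangent field and a remainder. For $\delta\in(0,1]$ put
$$t=u\cdot e,\qquad\varphi(t)=\frac t{t^2+\delta^2},\qquad\psi(u)=\varphi(t)(e-tu).$$
The field $\psi$ is tangent to the sphere. With $\operatorname{div}$ the spherical divergence,
$$u=\varphi(t)e-\psi(u)+\frac{\delta^2}{t^2+\delta^2}u,\qquad\operatorname{div}\psi=(1-t^2)\varphi'(t)-(n-1)t\varphi(t).$$
Since $n\ge2$, the density of $t$ is bounded on $[-\frac12,\frac12]$. Also $|\varphi'|\le(t^2+\delta^2)^{-1}$. Hence
$$\mathbb E|\varphi|\le C\log\frac2\delta,\qquad\mathbb E\frac{\delta^2}{t^2+\delta^2}\le C\delta,\qquad\mathbb E|\operatorname{div}\psi|\le\frac C\delta.$$

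Insert the splitting into $\bar g'(\rho)=\mathbb E[u\cdot\nabla g(\rho u)]$ and integrate by parts on the sphere:
$$\bar g'(\rho)=\mathbb E\Big[\frac{g(\rho u)}\rho\operatorname{div}\psi(u)\Big]+O\Big(\alpha\log\frac2\delta+\delta\Big).$$
For $\rho\ge\frac12$, the map $\rho\mapsto g(\rho u)/\rho$ is 4-Lipschitz, so the expectation is $O(1/\delta)$-Lipschitz in $\rho$. Thus (6) is $O(\alpha\log(2/\delta)+\delta+h/\delta)$. Take $\delta=\max(\alpha,\sqrt h)$.

**(ii)** Let $J_0$ have rows $\sqrt{n/M}\,u_i^\top$, so that $J_0^\top J_0=I$. Let
$$F_0(z)=\sigma\big(M^{-1/2}\mathbf 1^\top\sigma(z)-\sqrt n\,c_n\big).$$
By the Wasserstein bound, $F_0(J_0y)$ is within $\sqrt n\,h^2|y|$ of $\sqrt n\,c_n\,\sigma(|y|-1)$. The test gives $\sigma(|y|-1)$ the value 1. Therefore $\nu(F_0\circ J_0)\ge\sqrt n(c_n-4h)\ge\omega_0$. ∎

### A.2 Weighted Determinants (Proposition 3.5)

The function $\Delta$ is homogeneous of degree one and depends only on $J^\top J$.

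**Lemma A.1.**

*(a) If $T$ is invertible and upper triangular, then $\Delta(JT)=\Delta(J)\Delta(T)$.*

*(b) $\Delta(J)\ge s_1(J)^{\lambda_n}s_n(J)^{1-\lambda_n}$.*

*(c) If $\theta$ is normalized and $J=W_kD_{k-1}W_{k-1}\cdots D_1W_1D_0$ with all $\|D_i\|\le1$, then $\Delta(J)\le\Delta(\Sigma)^ke^{-\mathcal D_k(\theta)/2}$.*

*Proof.* (a) We have $r_i(JT)=|T_{ii}|r_i(J)$ and $r_i(T)=|T_{ii}|$.

(b) Write $\Delta=(\prod_i r_i)^{\lambda_n}\prod_i r_i^{\lambda_i-\lambda_n}$. Now use $r_i\ge s_n$ and $\prod_i r_i=\prod_{i\le n} s_i\ge s_1s_n^{n-1}$.

(c) The product $r_1(J)\cdots r_j(J)$ is the volume spanned by the first $j$ columns of $J$. A matrix $A$ expands $j$-dimensional volume by at most $s_1(A)\cdots s_j(A)$, so
$$r_1(J)\cdots r_j(J)\le\prod_{\ell\le k}s_1(W_\ell)\cdots s_j(W_\ell).$$
Raise this to the power $\lambda_j-\lambda_{j+1}\ge0$, with $\lambda_{n+1}=0$, and multiply over $j$. This gives
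$$\Delta(J)\le\prod_{\ell\le k}\prod_{i\le n}\mu_i(W_\ell)^{\lambda_i/2}=\Delta(\Sigma)^ke^{-\mathcal D_k(\theta)/2}.\qquad∎$$

*Proof of Proposition 3.5.* Choose $\alpha_0\in(0,1)$, depending only on $\lambda$, such that
$$C_n\alpha\log(2/\alpha)\le\omega_0\,\alpha^{1-\lambda_n}\qquad\text{for }0\le\alpha\le\alpha_0.$$
Define
$$\omega=\sup\Big\{\frac{\nu(F\circ J)}{\Delta(J)}:\ F\in\mathcal T,\ s_n(J)\ge\alpha_0\|J\|>0\Big\}.$$
Proposition 3.4 and the bound $\Delta(J)\ge s_n(J)$ give $\omega_0\le\omega\le2C_n/\alpha_0=:C_\lambda$, where we take $C_n\ge1$.

If $s_n(J)\ge\alpha_0\|J\|$, then (3) holds by definition. Otherwise, Proposition 3.4(i) and Lemma A.1(b) give $\nu(F\circ J)\le\omega_0\Delta(J)+C_n\sqrt h\|J\|$, which also implies (3).

Finally, choose a pair $(F_*,J_*)$ within a factor $1-\eta$ of the supremum. Scaling $J_*$ and the biases of $F_*$ by the same positive number preserves the ratio, so we can arrange $\Delta(J_*)=1$. Then $\|J_*\|\le s_n(J_*)/\alpha_0\le1/\alpha_0$. ∎

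### A.3 Construction of the Cells (Proposition 3.6)

**The centres.** Put $q=d^3$. Let $\mathcal S$ be the family of subcubes of $\{0,1\}^d$ of codimension at most $\log_2q$, so that $|\mathcal S|\le(2d+1)^{\log_2q}=K^{o(1)}$. Set
$$\delta_0=\frac1{3d^2},\qquad\delta_1=\frac{\delta_0}{2|\mathcal S|\sqrt{d+n}}.$$
Take independent vectors $\xi_S$, $S\in\mathcal S$, uniform in $[-\delta_1,\delta_1]^{d+n}$, and define
$$p_a=(a/d,\,0)+\sum_{S\ni a}\xi_S,\qquad a\in\{0,1\}^d.$$
For large $d$, the ball $B_a$ lies within distance $\delta_0$ of $(a/d,0)$. The balls are therefore disjoint and contained in $B$.

**Decoding.** For $S\in\mathcal S$, let $\ell_S(t)$ be the sum of $d\,t_i$ over the coordinates that $S$ fixes to 0 and of $1-d\,t_i$ over those that it fixes to 1. At $t=a/d$, it counts the constraints of $S$ that $a$ violates. On $B_a$, it differs from this count by at most $d^{3/2}\delta_0\le\frac13$. Hence
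$$\sigma(2-3\ell_S(t))-\sigma(1-3\ell_S(t))=\mathbf 1[a\in S]\qquad\text{on }B_a.$$
Each bit of $a$ is itself such an indicator. So $p_a$ is a linear combination of these indicators, with vector coefficients of norm at most one. This proves (i), with $\|U\|_F\le\sqrt{2|\mathcal S|}$ and $\|V\|_F\le3d^{3/2}\sqrt{2|\mathcal S|}$.

**Slabs meet few balls.** A slab of half-width $\delta$ is a set $\{p:|w\cdot p-c|\le\delta\}$ with $|w|=1$. We claim that, for some outcome of the $\xi_S$ and some $P=K^{o(1)}$,
$$\text{every slab of half-width }\delta\ge0\text{ meets at most }P(1+K\delta)\text{ of the balls }B_a. \tag{7}$$

In any nonempty set of at most $q$ vertices, some vertex is the only one in some $S\in\mathcal S$. To find it, repeatedly fix a nonconstant coordinate to its less frequent value, which at least halves the set. Removing isolated vertices one at a time, we can order any $q$ distinct vertices as $a^1,\dots,a^q$ and find $S_1,\dots,S_q\in\mathcal S$ with $a^j\in S_j$ and $a^1,\dots,a^{j-1}\notin S_j$.

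Condition on all $\xi_S$ with $S\notin\{S_1,\dots,S_q\}$. Then $p_{a^j}$ equals $\xi_{S_j}$ plus a function of $\xi_{S_1},\dots,\xi_{S_{j-1}}$. A unit vector has a coordinate of size at least $(d+n)^{-1/2}$. So $\xi_S$ lies in any given slab of half-width $\delta$ with probability at most $P_0\delta$, where $P_0=\sqrt{d+n}/\delta_1=K^{o(1)}$. It follows that all $q$ centres lie in a given slab of half-width $3/K$ with probability at most $(3P_0/K)^q$.

Let $N_0=q+\lceil6eP_0\rceil$. By Markov's inequality applied to the number of $q$-subsets, that slab contains $N_0$ or more centres with probability at most
$$\binom Kq\Big(\frac{3P_0}K\Big)^q\Big/\binom{N_0}q\le\Big(\frac{3eP_0}{N_0}\Big)^q\le2^{-d^3}.$$
Take a union bound over $1/K$-nets of the unit vectors $w$ and of $c\in[-2,2]$. There are $2^{O(d^2)}$ pairs. Inside $B$, every slab of half-width $1/K$ is contained in a net slab of half-width $3/K$. So for some outcome, every slab of half-width $1/K$ contains fewer than $N_0$ centres.

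If a slab of half-width $\delta$ meets $B_a$, then $p_a$ lies in the concentric slab of half-width $\delta+1/K$. That slab is covered by at most $K\delta+2$ slabs of half-width $1/K$. This proves (7) with $P=\max(d,2N_0,\|U\|_F,\|V\|_F)$.

**Propagation through the layers.** Let $\zeta_E(g)=\operatorname{ess\,sup}_E|\nabla g|$ if $g$ has a zero in $E$, and $\zeta_E(g)=0$ otherwise. If $g$ has no zero in $E$, then $\sigma(g)$ equals $g$ or $0$ there. In any case, its gradient is almost everywhere $\nabla g$ or $0$. Thus
$$\beta_E(\sigma(g))\le\beta_E(g)+\zeta_E(g). \tag{8}$$

Next, consider a cell $E=E_v$ of radius $r$ with $\zeta_E(g)>0$. Choose a zero $p_0\in E$ of $g$, and the gradient $w$ of an affine piece in $E$ with $|w|=\zeta_E(g)$. The function $g(p)-w\cdot p$ is $\beta_E(g)$-Lipschitz on $E$, so every zero $p\in E$ satisfies
$$|w\cdot(p-p_0)|\le2r\beta_E(g).$$
After rescaling $E$ to $B$, the zeros lie in a slab of half-width $2\beta_E(g)/\zeta_E(g)$. By (7),
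$$\operatorname*{avg}_a\zeta_{E_{va}}(g)\le\frac PK\zeta_E(g)+2P\beta_E(g). \tag{9}$$
This also holds when $\zeta_E(g)=0$, since the left side then vanishes.

Let $\bar\beta_i(j)$ and $\bar\zeta_i(j)$ be the suprema over $g\in\mathcal P_j$ of the averages of $\beta_{E_v}(g)$ and $\zeta_{E_v}(g)$ over $|v|=i$. We have $\bar\beta_i(0)=0$ and $\bar\zeta_0(j)\le1$. Since $\beta_E$ is a seminorm, (8) and (9) give
$$\bar\beta_i(j)\le\sum_{j'<j}\bar\zeta_i(j'),\qquad\bar\zeta_{i+1}(j)\le\frac PK\bar\zeta_i(j)+2P\bar\beta_i(j).$$

Suppose that $\bar\zeta_i(j)\le(5P)^iK^{j-i}$ for all $j$, which is true for $i=0$. The first inequality gives $\bar\beta_i(j)\le2(5P)^iK^{j-1-i}$. The second then gives $\bar\zeta_{i+1}(j)\le(5P)^{i+1}K^{j-i-1}$. Induction on $i$ proves (ii). ∎

### A.4 Matching Bounds on the Speed (Proposition 4.1)

**(i) Upper bound.** For every unit vector $w$ we have $w\cdot z_j^\sigma\circ\iota\in\Theta^{m+1}\mathcal P_j$. This is clear for $j=0$. For the inductive step, normalize the rows $W_{j,i\cdot}$ and use $\sum_i|w_i||W_{j,i\cdot}|\le1$. In particular, for $k\ge2$, the $i$-th coordinate $g_i$ of $z_{k-1}^\sigma\circ\iota$ lies in $|W_{k-1,i\cdot}|\,\Theta^{m+1}\mathcal P_{k-1}$.

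Put $e_v=\sum_i|W_{k,\cdot i}|\,\beta_{E_v}(g_i)$, with $e_v=0$ if $k=1$. Cauchy–Schwarz gives $\sum_i|W_{k,\cdot i}||W_{k-1,i\cdot}|\le1$, so Proposition 3.6(ii) yields
$$\operatorname*{avg}_v e_v\le2\Theta^{m+1}(5P)^mK^{k-2-m}. \tag{10}$$

In each $E_v$, choose a point near which the activation pattern is constant. Let $A_v$ be the affine map that agrees with $z_k\circ\iota$ near this point. Since $E_v$ is convex with diameter $2K^{-m}$,
$$|z_k\circ\iota-A_v|\le2K^{-m}e_v\qquad\text{on }E_v.$$
The derivative of $A_v$ with respect to $x$ is $J_v=W_kD_{k-1}\cdots D_1W_1D_0$. Here $D_0$ is a coordinate inclusion and the other $D_i$ are diagonal 0–1 matrices.

Write $f_\theta=F\circ z_k$. The tail $F$ is 1-Lipschitz and positively homogeneous, so
$$\tau K^mF\big(A_v(\pi_v(y))\big)=F\big(\tau K^mA_v(c_v)+J_vTy\big)=F_v(J_vTy)$$
for a tail $F_v\in\mathcal T$. The coefficients of $\nu$ have absolute sum $4/h$. Using (3) and $\|J_vT\|\le\tau$, we get
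$$\tau K^m\nu(f_\theta\circ\iota\circ\pi_v)\le\omega\,\Delta(J_vT)+C_\lambda\tau\sqrt h+\frac{8\tau}he_v.$$
Since $\Delta(R)=\Delta(J_*)=1$, Lemma A.1(a) and (c) give
$$\Delta(J_vT)=\Delta(J_v)\Delta(\Sigma)^{-m-1}\le\Delta(\Sigma)^{k-m-1}e^{-\mathcal D_k(\theta)/2}.$$
Averaging over $v$ and applying (10) proves (4).

**(ii) Lower bound.** We first build a network with biases on the inputs $(\Theta^{m+1}t,x)$. For $p\in E_v$, define $p^{(i)}=(t^{(i)},x^{(i)})$ by $p^{(0)}=p$ and
$$p^{(i)}=p^{(i-1)}-U\sigma\big(Vt^{(i-1)}+K^{1-i}b\big).$$
Inductively $K^{i-1}p^{(i-1)}\in B_{a_i}$, so by Proposition 3.6(i) the $i$-th step subtracts $K^{1-i}p_{a_i}$. Thus $p^{(m)}=p-c_v$.

For $1\le i\le m$, layer $i$ has three groups of preactivations:
$$\Sigma^ix^{(i-1)}+\text{const},\qquad\Theta^{m+1-i}t^{(i-1)}+\text{const},\qquad\Theta^{m+1-i}\big(Vt^{(i-1)}+K^{1-i}b\big).$$
The constants are large enough that the first two groups are positive on the data. Layer $m+1$ has only a first group, namely $O\Sigma^{m+1}x^{(m)}$. On the data, every layer is an affine function of the preceding activations.

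The weight block from the first group, or from the input $x$, to the next first group is $\Sigma$. Split $U$ by rows into $U_t$ and $U_x$. The other nonzero blocks of layer $i$ are among
$$-\frac{\Sigma^iU_x}{\Theta^{m+2-i}},\qquad\frac{I_d}\Theta,\qquad-\frac{U_t}\Theta,\qquad\frac V\Theta,\qquad-\frac{VU_t}\Theta.$$
In layer $m+1$ the blocks are also multiplied by $O$, which preserves their norms. Each of the five displayed blocks has Frobenius norm at most $P^2/\Theta=\gamma/3$. Therefore $\|W_i\|_F^2\le1+\gamma^2$.

At $p=\pi_v(y)$, layer $m+1$ equals $J_*y/(\tau K^m)$. Append $F_*$ with its biases divided by $\tau K^m$. The resulting network has depth $L_*$ and $\hat s=\nu(F_*\circ J_*)$. Normalizing its matrices, and rescaling its biases accordingly, multiplies $\hat s$ by at least $e^{-\gamma^2L_*/2}$.

*Removing the biases.* Go through the hidden layers in order. If a preactivation is positive on all the data, lower its bias until its minimum is zero, and compensate in the next layer's bias. If it is negative on all the data, raise its bias until its maximum is zero. Drop the output bias, which does not affect the speed because $\sum_iG_i=0$.

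Each hidden preactivation now has minimum at most zero and maximum at least zero on the data. Its Lipschitz constant is at most the norm of its row, and the inputs have norm at most $\Theta^{m+1}$. So every hidden preactivation vector has norm at most $2\Theta^{m+1}$, and every bias vector has norm at most $4\Theta^{m+1}$.

Now use the input coordinate $\Lambda$. Add to hidden layer $\ell$ one neuron with value $\gamma^\ell\Lambda$. Realize the bias $b_\ell$ by the weight column $b_\ell/(\gamma^{\ell-1}\Lambda)$, which has norm at most $\gamma$. Each squared Frobenius norm grows by at most $2\gamma^2$, so normalizing again multiplies $\hat s$ by at least $e^{-\gamma^2L_*}$. Pruning and padding with zeros give the first bound in (5) for all $L\ge L_*$.

Finally, every input has norm at most $2\Lambda$, so $\|X\|_F\|G\|_F\le2\Lambda N=8\Lambda MK^m$. Dividing by $s^*=hM\hat s^*/\tau$ gives the second bound. ∎

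### A.5 Proof of Theorem 3.1

For (a), let $\mathcal T$ be the tails of length two. For (b), let it be all tails. Put $m=k-1$, fix a small $\eta>0$, and choose the parameters in the following order.

1. Any $J_*$ from Proposition 3.5 gives $\tau\le2C_\lambda\lambda_n^{-k/2}$, whatever $h$ is. Choose $h$ so that the second term of (4) is at most $\eta\omega_0$.
2. Choose $F_*,J_*$ from Proposition 3.5 with $\nu(F_*\circ J_*)\ge(1-\eta)\omega$. This fixes $L_*$, which equals $k+2$ in case (a).
3. Choose $\gamma$ so that $e^{-2\gamma^2L_*}\ge1-\eta$.
4. The third term of (4) is now $K^{-1+o(1)}$ as $d\to\infty$. Choose $d$ so that it is at most $\eta\omega_0$.

Take $L=L_*$ in case (a), and any $L\ge L_*$ in case (b). Proposition 4.1 gives $s^*>0$ and
$$\frac{s(\theta)}{s^*}\le\frac{e^{-\mathcal D_k(\theta)/2}+2\eta}{(1-\eta)^2}.$$
Since $e^{-\mathcal D_k/2}\le1$, this implies (2) when $\eta$ is small enough in terms of $\varepsilon$. At an optimum, (2) gives $\mathcal D_k\le2\log\frac1{1-\varepsilon}$, and Pinsker's inequality finishes the proof. ∎

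### A.6 Proof of Theorem 3.2

Let $\mathcal T$ be all tails, and take $(F_*,J_*)=(F_0,J_0)$ from Proposition 3.4(ii). Set
$$\eta=\frac\varepsilon{9+\log n},\qquad\gamma=\sqrt\eta,\qquad m+1=\lceil(1+\eta)k\rceil\le2k,\qquad h=(\lambda_ne^{-4})^{m+1}.$$
Then $R=I$, $\tau=2\lambda_n^{-(m+1)/2}$ and $L_*=m+3$. For large $k$ we have $h\le c_n/8$ and $L_*\le(1+\varepsilon)k$. By (5),
$$\hat s^*\ge\omega_0e^{-4\eta(k+1)}. \tag{11}$$

The second term of (4) is at most $2C_\lambda e^{-2k}$. The third is at most $32(AP^3)^{2k}K^{-\eta k}$, where $A=15e^4\lambda_n^{-3/2}\eta^{-1/2}$. Because $P=K^{o(1)}$, we can fix $d$, depending only on $\lambda$ and $\varepsilon$, such that $(AP^3)^2K^{-\eta}\le e^{-2}$. Both terms are then $O(e^{-2k})$. By (11) and $\eta\le1/9$, their sum is at most $\hat s^*/2$ for large $k$.

Apply (4) to an optimal escape direction $\theta^*$. We have $m+1-k\le\eta k+1$. We also have $\Delta(\Sigma)\ge n^{-1/2}$, since the entropy of $\lambda$ is at most $\log n$. Hence
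$$\tfrac12\omega_0e^{-4\eta(k+1)}\le C_\lambda\,n^{(\eta k+1)/2}e^{-\mathcal D_k(\theta^*)/2}.$$
This gives $\mathcal D_k(\theta^*)\le\eta k(8+\log n)+O_\lambda(1)$, which is at most $\varepsilon k$ for large $k$.

The input dimension $d+n+1$ does not depend on $k$. Each of $\Lambda$, $\tau$, $K^m$, $1/h$ and $1/\hat s^*$ is $e^{O(k)}$, with constants depending only on $\lambda$ and $\varepsilon$. So (5) gives $\log\kappa\le Ck$. ∎
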